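\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{prop}{Proposition}[section]
\newtheorem{theo}[prop]{Theorem}
\newtheorem{cor}[prop]{Corollary}
\newtheorem{lem}[prop]{Lemma}
\theoremstyle{definition}
\newtheorem{rema}[prop]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cV}{\mathcal V}
\newcommand{\cS}{\mathcal S}
\newcommand{\cD}{\mathcal D}
\newcommand{\cN}{\mathcal N}
\newcommand{\sA}{\mathsf A}
\newcommand{\sB}{\mathsf B}
\newcommand{\sT}{\mathsf T}
\newcommand{\sF}{\mathsf F}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ass}[1]{\medskip\noindent\textbf{Assumption (#1):}\ }

\begin{document}

\title{Identification of Endogenous Microstructure Noise}
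\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine what $n$ high-frequency prices reveal about the dependence between microstructure noise and the efficient price. The long-run covariance between the efficient returns and any smooth function of the noise increments can be estimated at the rate $n^{-1/4}$. This rate is optimal, and the estimator yields a test of exogeneity. The covariance between the noise itself and the efficient price lies in an explicit and consistently estimable interval, whose length is governed by the Fisher information of the noise process. For discrete noise the interval is a single point. For every smooth hidden Markov model it is non-degenerate and sharp: each interior point is the covariance in a model whose observations are contiguous to the true ones. For a class of models with Markov noise we give a necessary and sufficient condition for two models to be distinguishable.
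\end{abstract}

\section{Introduction}

A transaction price is usually described as the sum of an efficient price, which is a semimartingale, and a noise produced by the trading process; see Black (1986) and Hasbrouck (1993). Economic theory gives little reason to believe that the two are independent. A buy order lifts the transaction price to the ask and, since the buyer may be informed, it also moves the efficient price (Glosten and Harris, 1988). Hansen and Lunde (2006) report empirical evidence of such a correlation, Diebold and Strasser (2013) derive it from structural models, and Kalnina and Linton (2008) construct a volatility estimator which tolerates it.

Much is now known about the noise taken on its own. Jacod, Li and Zheng (2013) estimate all joint moments of a serially dependent noise, and Li and Linton (2022) do so by means of disjoint increments. Chang, Delaigle, Hall and Tang (2018) estimate the density of an i.i.d.\ noise. In these works the noise depends on the efficient price at most through a slowly varying scale factor. It is therefore uncorrelated with the efficient returns, a limitation which Jacod, Li and Zheng point out in their Remark 2.2.

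The joint law of the two components is less well understood. It is classical that the auto-covariances of returns do not determine the correlation between a permanent and a transitory component; see Quah (1992), Hasbrouck (1993), and Ejrn{\ae}s and Browning (2014). Identification has been sought in parametric restrictions (Morley, Nelson and Zivot, 2003; Andersen, Archakov, Cebiroglu and Hautsch, 2022), in order book data (Clinet and Potiron, 2019), and in linear systems with independent non-Gaussian shocks (Gouri\'eroux, Monfort and Renne, 2020; Zema, 2023). But the failure of auto-covariances says nothing about nonlinear statistics, and real noise is far from Gaussian.

Suppose that we observe prices only, make no parametric assumption, and may use any statistic. What can be learned about the dependence between the noise and the efficient price?

In this article we answer this question for stationary, serially dependent noise. Let $\theta$ be the covariance between the noise and the efficient price, divided by the standard deviation of one efficient return. Our main result is that the data determine exactly the interval
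\[
\theta\in\Theta=\Big[\theta_*-\sqrt{(1-R^2)/I},\ \ \theta_*+\sqrt{(1-R^2)/I}\Big].
\]
Here $I$ is the Fisher information for location of the noise process. The number $R^2$ is the share of the long-run variance of efficient returns explained by functions of the noise increments, and $\theta_*$ is the contribution of this explained part to $\theta$. The interval can be estimated consistently in the presence of stochastic volatility, leverage and jumps. In a smooth hidden Markov model no consistent procedure can exclude any of its interior points, even if the volatility is known.

Thus $\theta$ is identified when the noise is discrete, because then $I=\infty$. With smooth noise, exogeneity can be refuted but never confirmed, and the usual specification, in which the noise is linear in the Brownian increments, gives an interval centered at zero. We know of no earlier nonparametric description of the identified set, nor of a contiguity theorem between endogenous and exogenous non-Gaussian noise.

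Section 2 gives the assumptions, Section 3 the identification results, and Section 4 the estimators and the test. Section 5 contains examples and Section 6 concludes. All proofs are in Appendix A.

\section{Setting and assumptions}

We work in tick time and put $\delta=n^{-1/2}$. At stage $n$ we observe
\[
Y_i=X_i+\chi_i,\qquad i=1,\dots,n,
\]
where $X$ is the efficient log-price and $\chi$ is the noise. The standardized efficient returns are denoted by $Z_i$. These sequences are adapted to a filtration $(\cF_i)_{i\in\mathbb Z}$, and the index $n$ is omitted. A \emph{model} is a specification of these objects for all $n$, and $P^n$ is the law of $(Y_1,\dots,Y_n)$. We write $\nabla U_i=U_i-U_{i-1}$, and $\|\cdot\|_r$ for the $L^r$ norm.

\ass{NO} The sequence $(Z_i,\chi_i)_{i\in\mathbb Z}$ is stationary and its law does not depend on $n$. We have $\E\chi_0=0$, $\E(Z_i\mid\cF_{i-1})=0$, $\E Z_0^2=1$, and $\|Z_0\|_r+\|\chi_0\|_r\le K_r$ for all $r$. For every $v$, the strong mixing coefficient between $\cF_i$ and $\sigma(Z_j,\chi_j:j\ge i+l)$ is at most $K_vl^{-v}$.

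\ass{H} We have
\[
\nabla X_i=\delta\sigma_iZ_i+\delta^2\mu_i+e_i+J_i .
\]
The variables $\sigma_i$ and $\mu_i$ are $\cF_{i-1}$-measurable, with $1/K\le\sigma_i\le K$, $|\mu_i|\le K$, and
$\|\sigma_{i+j}-\sigma_i\|_r+\|\mu_{i+j}-\mu_i\|_r\le K_r\delta\sqrt j$ for all $r$. The $e_i$ are martingale differences with $\|e_i\|_r\le K_r\delta^2$ for all $r$. The expected number of $i\le n$ with $J_i\ne0$ is at most $K$.

\begin{rema}
Apart from mixing and the martingale property, (NO) does not restrict the dependence between $\chi$ and $Z$. After localization, (H) covers an It\^o semimartingale observed at the times $i/n$, with finitely many jumps, whose drift and non-vanishing volatility are continuous It\^o semimartingales with locally bounded coefficients. Then $Z_i$ is the standardized Brownian increment. We do not require $Z_i$ to be Gaussian, since it need not be when trades occur at stopping times.
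\end{rema}

All positive results below hold under (NO) and (H). For the impossibility results we use smooth models with known volatility.

\ass{R} Assumption (NO) holds and $X_i=\delta\sum_{j=1}^i\sigma(j/n)Z_j$, for a non-random positive Lipschitz function $\sigma$ on $[0,1]$. The filtration is generated by a stationary Markov chain $\omega_i=(\chi_i,Z_i,H_i)$ of finite order $d$, whose law does not depend on $n$. Here $H_i$ is a possibly empty vector of hidden variables. The strong mixing coefficients of the chain decrease faster than any power. Its transition density $p$ is positive and $C^\infty$ on the whole Euclidean space. The vector $\omega_0$ and all derivatives of $\log p$ at $(\omega_{-d},\dots,\omega_0)$ have moments of all orders.

\medskip
Under (R) the noise may react nonlinearly to current and past efficient returns, and it need not be Markov by itself. The following special case, in which it is Markov, allows for explicit formulas. We write $\mathbf x=(x_{-d},\dots,x_0)$ for $d+1$ consecutive values of the noise.

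\ass{M} Assumption (R) holds without hidden variables, and $p=f(\mathbf x)q(\mathbf x,z)$, where $f$ is the transition density of $\chi$ and $q(\mathbf x,\cdot)$ is the conditional density of the current $Z$. All derivatives of $\log f$ and $\log q$ have polynomial growth. Moreover, $\log q$ is the sum of a bounded function and of a function whose second derivative in $z$ is at most $-c$, for some $c>0$.

\medskip
Under (M) we use the price impact function and the location score
\begin{equation}\label{ml}
m(\mathbf x)=\int z\,q(\mathbf x,z)\,dz,\qquad
\ell(\mathbf x)=-\sum_{j=-d}^0\frac{\partial\log f}{\partial x_j}(\mathbf x).
\end{equation}

\section{Identification of the dependence between noise and price}

\subsection{The Identified Interval.}

A \emph{local variable} $F$ is a function of finitely many $(Z_j,\chi_j)$ with moments of all orders, and $F_i$ denotes its shift by $i$ steps. The long-run covariance is
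\[
\ip FG=\sum_{j\in\mathbb Z}\operatorname{Cov}(F_0,G_j),\qquad \|F\|^2=\ip FF .
\]
Let $\cH$ be the Hilbert space obtained by identifying variables at distance zero and completing. Constants and differences $G_0-G_1$ vanish in $\cH$. We write $Z$ and $\chi$ for the elements $Z_0$ and $\chi_0$, so that $\|Z\|=1$. The parameter of interest is
\[
\theta=\ip\chi Z=\sum_{j\ge0}\E(\chi_0Z_{-j}).
\]
If $\nabla X_i=\delta\sigma Z_i$, then $\delta\sigma\theta$ is the limit of $\operatorname{Cov}(\chi_i,X_i-X_{i-j})$ for large lags $j$.

Let $C_b^\infty$ denote the smooth functions which are bounded together with each derivative. Let $\cG$ be the set of all variables $g=g(\nabla\chi_{1-l},\dots,\nabla\chi_0)$ with $l\ge1$ and $g\in C_b^\infty(\R^l)$. These variables are almost observable, since $\nabla Y_i$ is close to $\nabla\chi_i$. We denote by $\cV$ the closure of $\cG$ in $\cH$ and by $\Pi$ the orthogonal projection on $\cV$, and we set
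\[
R=\|\Pi Z\|,\qquad\theta_*=\ip{\Pi\chi}{\Pi Z}.
\]
For a $C_b^\infty$ function $G$ of finitely many $\chi_j$, let $\Lambda(G)=\sum_j\E(\partial G/\partial\chi_j)$. The Fisher information of the noise process is
\[
I=\sup\{\Lambda(G)^2:\ \|G\|\le1\}\in(0,\infty].
\]

\begin{prop}\label{P}
Assume (NO).

(a) We have $\|\chi-\Pi\chi\|^2=1/I$.

(b) We have $I=\infty$ unless $\chi_0$ has an absolutely continuous density $f_0$. If it has one and the noise is i.i.d., then $I=\int f_0'^2/f_0$.

(c) Under (M), $I=\E(\ell^2)$ and $\Pi Z=m-\ell\,\E(m\ell)/I$.
\end{prop}

For i.i.d.\ noise, (a) is closely related to the efficiency of the Pitman estimator (Port and Stone, 1974). We can now state the main result. Recall that $(P^n)$ and $(P'^n)$ are mutually contiguous if $P^n(A_n)\to0$ is equivalent to $P'^n(A_n)\to0$ for all sequences of events.

\begin{theo}\label{T1}
Let $\Theta$ be the closed interval with center $\theta_*$ and half-length $\sqrt{(1-R^2)/I}$.

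(a) Under (NO) we have $\theta\in\Theta$.

(b) Under (R) the interior of $\Theta$ is not empty. For every $\theta'$ in this interior there is a model satisfying (R), with the same volatility, the same law of the noise and the same $\Pi Z$, in which the covariance is $\theta'$ and whose laws $(P'^n)$ are mutually contiguous with $(P^n)$.
\end{theo}

\begin{cor}\label{C}
Let $\Gamma_n$ be random intervals, computed from $Y_1,\dots,Y_n$, which contain $\theta$ with probability tending to one in every model satisfying (R). Then in every such model they contain each interior point of $\Theta$ with probability tending to one. In particular, no estimator of $\theta$ is consistent in all these models.
\end{cor}

Theorem \ref{T4} below gives a consistent estimator of $\Theta$, so the corollary cannot be improved.

\subsection{Classification of the Models under (M).}

Under (M) we can describe everything that is identified, and not only $\theta$.

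\begin{theo}\label{T2}
Consider two models satisfying (M), with the same volatility and with price impact functions $m$ and $m'$.

(a) If the noise has the same law in both models and $m-m'$ is a constant multiple of $\ell$, then $(P^n)$ and $(P'^n)$ are mutually contiguous.

(b) In all other cases there are events $A_n$ with $P^n(A_n)\to1$ and $P'^n(A_n)\to0$.
\end{theo}

So prices reveal the law of the noise, and the price impact function up to a multiple of the score. They reveal nothing more about the conditional law of $Z$ given the noise.

\begin{rema}\label{RG}
In the models constructed for Theorem \ref{T1}(b), the variables $Z_i$ are in general not Gaussian. If one imposes that they are exactly Gaussian, $\Theta$ still contains $\theta$, but we do not claim that it is sharp. Theorem \ref{T2} applies within this subclass too, and Section \ref{Ex} shows that $\theta$ remains unidentified in it.
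\end{rema}

\section{Estimation and testing}

\subsection{Consistency Results.}

For a block length $k\ge3$, let $N=[n/k]-1$ and $w_j=\sqrt2\sin(2\pi j/k)$. For any sequence $U$ put
\[
[U]_b=\frac1{\sqrt k}\sum_{j=1}^kw_jU_{bk+j},\qquad b=1,\dots,N.
\]
This is pre-averaging (Jacod, Li, Mykland, Podolskij and Vetter, 2009) with sine weights, as in Rei{\ss} (2011). Note that $w_0=w_k=0$, $\sum w_j=0$ and $\sum w_j^2=k$. For $g\in\cG$ let $\widehat g_i=g(\nabla Y_{i+1-l},\dots,\nabla Y_i)$, and set
\[
G_b=[\widehat g]_b,\qquad P_b=[\nabla Y]_b/\delta,\qquad L_b=[Y]_b .
\]
To guard against jumps, each of these is replaced by $0$ when its absolute value exceeds $n^{1/32}$. We define
\[
\widehat C_n(g)=\frac1N\sum_bG_bP_b\quad\text{with }k=[n^{1/2}],\qquad
\widehat\sigma_n=\sqrt{\frac\pi2}\,\frac1N\sum_b|P_b|\quad\text{with }k=[n^{3/4}],
\]
and $\bar\sigma_n=n^{-1}\sum_{i=1}^n\sigma_i$. Below, $\mathcal P$ is the class of all models satisfying (NO) and (H) with a given family of constants.

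\begin{theo}\label{T3}
Let $g\in\cG$.

(a) The variables $n^{1/4}\big(\widehat C_n(g)-\bar\sigma_n\ip gZ\big)$ are bounded in probability, uniformly over $\mathcal P$.

(b) Assume (R) and $\|g\|>0$. The model is the member $t=0$ of a family of models indexed by $t\in[0,1]$, which satisfy (R) with the same volatility and common constants in (NO), and for which there is $c>0$ with
\[
\liminf_n\ \inf_{\widehat c}\ \sup_t\ P^n_t\big(|\widehat c-\ip g{Z^t}|\ge cn^{-1/4}\big)\ge1/4 .
\]
The infimum is over all estimators, and $Z^t$ is the efficient return in model $t$.
\end{theo}

To estimate $\Theta$, let $g^1,g^2,\dots$ enumerate the sines and cosines of all finite rational linear combinations of $\nabla\chi_0,\nabla\chi_{-1},\dots$. Fix an integer $u$, and let $\mathbf G_b$ be the vector of the statistics $G_b$ for $g^1,\dots,g^u$. With $k=[n^{1/4}]$, set
\[
\widehat B=\Big(\frac1N\sum_b\mathbf G_b\mathbf G_b^\top+\frac1u\mathrm{Id}\Big)^{-1},\qquad
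\widehat s=\frac1N\sum_b\mathbf G_bL_b,\qquad\widehat V=\frac1N\sum_bL_b^2 .
\]
Let $\widehat c=(\widehat C_n(g^a)/\widehat\sigma_n)_{a\le u}$. The interval $\widehat\Theta_{n,u}$ has center $\widehat s^\top\widehat B\widehat c$ and half-length
\[
\Big((1-\widehat c^\top\widehat B\widehat c)^+\,(\widehat V-\widehat s^\top\widehat B\widehat s)^+\Big)^{1/2}.
\]

\begin{theo}\label{T4}
If $u_n\to\infty$ slowly enough, at a speed depending on $\mathcal P$ only, then in every model of $\mathcal P$ the endpoints of $\widehat\Theta_{n,u_n}$ converge in probability to those of $\Theta$. Moreover, the distance from $\theta$ to $\widehat\Theta_{n,u_n}$ tends to $0$ in probability, uniformly over $\mathcal P$.
\end{theo}

When $I=\infty$, the center of this interval is thus a consistent estimator of $\theta$.

\subsection{A Central Limit Theorem.}

If the noise is independent of $Z$, then $\ip gZ=0$ for all $g\in\cG$. To test this, take $k=[n^{1/2}]$ and $M=[n^{1/4}]$, and set
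\[
\widehat v_b^2=\frac1M\sum_{a=b-M}^{b-1}(G_aP_a)^2,\qquad
T_n=\frac1{\sqrt{N-M}}\sum_{b=M+1}^N\frac{G_bP_b}{\widehat v_b}.
\]

\begin{theo}\label{T5}
Assume (NO) and (H), and let $g\in\cG$ with $\|g\|>0$. If $\ip gZ=0$, then $T_n$ converges in law to $\mathcal N(0,1)$. Otherwise there is $c>0$ such that $\PP(|T_n|\ge cn^{1/4})\to1$.
\end{theo}

\section{Examples}\label{Ex}

In this section the $Z_i$ are i.i.d.\ standard normal.

\subsection{Linear Endogeneity}

Let $\chi_i=\sum_{j=0}^d\beta_jZ_{i-j}+U_i$, where $U$ is independent of $Z$ and (NO) holds. Then $\theta=\sum\beta_j$. Gaussian integration by parts gives $\ip GZ=\theta\Lambda(G)$, and $\Lambda$ vanishes on $\cG$. Hence $\Pi Z=0$ and $\Theta=[-I^{-1/2},I^{-1/2}]$. Whatever the law of $U$, the interval carries no information on the sign of $\theta$.

\subsection{Bid-Ask Bounce with Informed Trades}

Let $\chi_i=\operatorname{sign}(Z_i)+\varepsilon U_i$, with $U_i$ i.i.d.\ standard normal and independent of $Z$. Then $\theta=\sqrt{2/\pi}$. If $\varepsilon=0$, then $I=\infty$ and $\theta$ is identified. As $\varepsilon\to0$ we have $I\to\infty$. So for small $\varepsilon$ the interval $\Theta$ lies in $(0,\infty)$, and the sign of the covariance is identified without data on trade directions.

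\subsection{Logistic Noise}

Let the pairs $(Z_i,\chi_i)$ be i.i.d., with $\chi_i$ standard logistic, so that $\ell(x)=\tanh(x/2)$. For $|a|<1$ let
\[
q(x,z)=(2\pi)^{-1/2}e^{-z^2/2}\big(1+a\,\ell(x)\sin z\big).
\]
The marginal laws do not depend on $a$, and $m=ae^{-1/2}\ell$. By Theorem \ref{T2} all these models are contiguous to the exogenous model $a=0$, although $\theta=ae^{-1/2}$.

\section{Conclusion and discussions}

At high frequency, the long-run covariance between efficient returns and functions of the noise is visible in all directions but at most one, that of the location score. The size of the resulting ambiguity is $\sqrt{(1-R^2)/I}$. For smooth noise, a consistent point estimate of the covariance between noise and price must therefore rest on further data or on further restrictions.

We have assumed that the noise is stationary and does not shrink with $n$. A stochastic scale factor correlated with the price, as in Assumption (NO-2) of Jacod, Li and Zheng (2013), is not covered. The exact identified set under the restriction of Remark \ref{RG} also remains open.

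\appendix
\section{Proofs}

The constant $K$ may change from line to line. For random variables, $O(a_n)$ means that for every $r$ the $L^r$ norm is at most $K_ra_n$, uniformly in the time indices. We use two standard consequences of strong mixing (Davydov, 1968; McLeish, 1975). If $F$ is $\cF_i$-measurable and $G$ depends on the stationary sequence only at times $j\ge i+l$, then for all $r,v\ge1$
\begin{equation}\label{mix}
|\operatorname{Cov}(F,G)|\le K_vl^{-v}\|F\|_4\|G\|_4,\qquad
\|\E(G\mid\cF_i)-\E G\|_r\le K_{r,v}l^{-v}\|G\|_{2r}.
\end{equation}

\subsection{Some Results about Stationary Processes.}

\begin{lem}\label{L1}
(a) If $F$ depends on $l$ consecutive times, then $\|F\|\le K\sqrt l\,\|F\|_4$.

(b) Let $F^1,\dots,F^s$ be fixed centered local variables. The joint cumulant of $F^1_{i_1},\dots,F^s_{i_s}$ is bounded by $K_v(1+\max_{a,b}|i_a-i_b|)^{-v}$ for every $v$.

(c) If the indices range over an interval of length $k$ and the non-random coefficients are bounded by $1$, then
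$\sum c_{i_1\cdots i_s}F^1_{i_1}\cdots F^s_{i_s}=O(k^{s/2})$.
\end{lem}

\begin{proof}
Part (a) follows from \eqref{mix}. For (b), split the variables into two groups at the largest gap between the indices. By \eqref{mix}, each moment in the expansion of the cumulant factorizes up to an error of the stated order, and the cumulant of two independent groups is zero. For (c), expand the $r$th moment, with $r$ even, into cumulants. Only partitions without singletons contribute. They have at most $rs/2$ classes, and by (b) the sum over the indices of one class is at most $Kk$.
\end{proof}

\begin{lem}\label{L2}
Let $N\le n$ tend to infinity and let $l\ge n^{1/5}$. For $0\le b\le N$, let $U_b$ be a centered function of the stationary sequence at the times in $[(b-2)l,(b+3)l]$, with $\|U_b\|_r\le K_rN^{-1/2}$ for all $r$. Then for every even $r$
\[
\Big\|\sum_bU_b\Big\|_r\le6K_2\sqrt r+o(1),
\]
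where the term $o(1)$ depends on the variables $U_b$ only through the constants.
\end{lem}

\begin{proof}
Split the sum according to $b$ modulo $6$. Within a class the windows are at distance at least $l$. By \eqref{mix}, the $r$th moment of the sum over a class differs by $o(1)$ from that for independent copies. For those, the terms in which each index occurs exactly twice contribute at most $(r-1)!!\,K_2^r+o(1)$. The other nonzero terms have fewer than $r/2$ distinct indices, and contribute $O(1/N)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{P}(a,b) and Theorem \ref{T1}(a)]
1) We first show that for every $C_b^\infty$ function $G$ of finitely many noise values,
\begin{equation}\label{codim}
G-\Lambda(G)\chi\in\cV .
\end{equation}
Following Jacod, Li and Zheng (2013), we subtract a local average. Let $\bar\chi=l^{-1}\sum_{j=1}^l\chi_j$, and let $G^l$ be $G$ with each argument $\chi_j$ replaced by $\chi_j-\bar\chi$. A shift of $G^l$ belongs to $\cG$. With $G'=\sum_j\partial G/\partial\chi_j-\Lambda(G)$, Taylor's formula gives
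\[
G^l=G-\Lambda(G)\bar\chi-G'\bar\chi+O(1/l).
\]
In $\cH$ we have $\bar\chi=\chi$, and $G'\bar\chi$ equals the average of $l$ consecutive shifts of itself. This average is $O(1/l)$ by Lemma \ref{L1}(c). So Lemma \ref{L1}(a) yields $\|G^l-G+\Lambda(G)\chi\|\le K/\sqrt l$, which proves \eqref{codim}.

Let $\cH_\chi$ be the closure of the local variables which depend on the noise only. Functions in $C_b^\infty$ are dense in $L^4$. Hence Lemma \ref{L1}(a) and \eqref{codim} give
\begin{equation}\label{Hchi}
\cH_\chi=\cV+\R\chi .
\end{equation}

2) By \eqref{codim} we have $\|G\|\ge|\Lambda(G)|\,\|\chi-\Pi\chi\|$, so $\|\chi-\Pi\chi\|^2\le1/I$. Conversely, let $g\in\cG$, and let $\psi$ run through smooth truncations of the identity. Then $G=\psi(\chi_0)-g$ tends to $\chi-g$ in $\cH$, and $\Lambda(G)\to1$. Thus $\|\chi-g\|^2\ge1/I$, and (a) follows. Since $\theta-\theta_*=\ip{\chi-\Pi\chi}{Z-\Pi Z}$, the Cauchy--Schwarz inequality gives Theorem \ref{T1}(a).

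3) If $I<\infty$, then $|\E\psi'(\chi_0)|\le K\|\psi(\chi_0)\|_4$ for all $\psi\in C_b^\infty$. So the distributional derivative of the law of $\chi_0$ is a finite measure, absolutely continuous with respect to that law. The law therefore has a density of bounded variation, and this density is then absolutely continuous.

For i.i.d.\ noise, let $\psi(x)=\sum_j\E(G\mid\chi_j=x)$, summing over the arguments of $G$. Then $\E\psi'(\chi_0)=\Lambda(G)$, and $G-\psi(\chi_0)$ is orthogonal to $\psi(\chi_0)$ in $\cH$. Hence $I=\sup\{(\E\psi'(\chi_0))^2:\operatorname{Var}\psi(\chi_0)\le1\}$. This is the variational formula for $\int f_0'^2/f_0$ (Huber, 1981, Section 4.4).
\end{proof}

\subsection{The Invisible Directions.}

In this subsection and the next two we assume (R). Local variables may now depend on all coordinates of $\omega$. This enlarges $\cH$ without changing $\cV$ or $\cH_\chi$. We write $p_j=p(\omega_{j-d},\dots,\omega_j)$.

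Let $\cS$ be the algebra of $C^\infty$ local variables whose derivatives all have moments of all orders. A \emph{field} is a finite sum $\sF=\sum_s\kappa_s\,\partial/\partial y_s$, where the $y_s$ are scalar coordinates of the sequence $\omega$ and $\kappa_s\in\cS$. We set
\[
\sF^*1=-\sum_s\Big(\frac{\partial\kappa_s}{\partial y_s}+\kappa_s\sum_j\frac{\partial\log p_j}{\partial y_s}\Big),\qquad
\sF^*G=G\,\sF^*1-\sF G .
\]
For $G,\Phi\in\cS$, integration by parts gives
\begin{equation}\label{ibp}
\E(G\,\sF\Phi)=\E(\Phi\,\sF^*G),\qquad\E(\sF^*G)=0,\qquad\ip{\sF^*1}G=\sum_j\E(\sF G_j).
\end{equation}
A field is \emph{vertical} if $\sF\chi_j=0$ for all $j$. Let $\cD$ be the linear space of all variables
\begin{equation}\label{D}
D=\sF^*1+G_0-G_1,\qquad\sF=a\,\frac\partial{\partial\chi_0}+\text{a vertical field},\quad a\in\R,\quad G\in\cS .
\end{equation}

The next lemma is in the spirit of the decomposition of Varadhan (1993) for non-gradient particle systems. Its third step combines the splitting of Nummelin (1978) with the exchange argument of van den Berg (1993).

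\begin{lem}\label{L3}
The space $\cD$ is dense in $\cV^\perp$. Moreover $I<\infty$ and $R<1$.
\end{lem}

\begin{proof}
1) For $D$ as in \eqref{D} and $g\in\cG$, \eqref{ibp} gives $\ip Dg=a\Lambda(g)=0$. So $\cD\subset\cV^\perp$. The elements $B=(\partial/\partial\chi_0)^*1$ and $A=(\partial/\partial Z_0)^*1$ of $\cD$ satisfy $\ip B\chi=\ip AZ=1$. Hence neither $\chi$ nor $Z$ lies in $\cV$, which means that $I<\infty$ and $R<1$.

Let $\cN$ be the closure of $\{\sF^*1:\sF\text{ vertical}\}$. It is orthogonal to $\cH_\chi$ by \eqref{ibp}. It suffices to prove
\begin{equation}\label{split}
\cH=\cH_\chi\oplus\cN .
\end{equation}
Indeed, let $y\in\cV^\perp$ be orthogonal to $\cD$. By \eqref{split} and \eqref{Hchi}, $y$ is a multiple of $\chi-\Pi\chi$, and $\ip yB=0$ then forces $y=0$.

2) Let $F$ be a bounded function of $\omega_{1-l},\dots,\omega_0$. Such variables are dense in $\cH$. For large $L$, the average $\bar F$ of $F_l,\dots,F_L$ equals $F$ in $\cH$. Write $\eta=(Z,H)$ and $\mathcal W=\{1-d,\dots,L+d\}$. Let $\mathcal A=\sigma(\chi_j:j\in\mathcal W)$, and let $\mathcal B$ be generated by $\mathcal A$ and the $\eta_j$ with $j\in\mathcal W\setminus[1,L]$. We decompose
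\begin{equation}\label{three}
\bar F=\E(\bar F\mid\mathcal A)+\big(\bar F-\E(\bar F\mid\mathcal B)\big)+\big(\E(\bar F\mid\mathcal B)-\E(\bar F\mid\mathcal A)\big).
\end{equation}
The first term is in $\cH_\chi$.

We claim that the second term is in $\cN$. The density of $(\omega_j)_{j\in\mathcal W}$ is $\pi\prod_{j=1}^{L+d}p_j$, where $\pi$ is the density of $(\omega_{1-d},\dots,\omega_0)$. Consider the fields $\sF=\kappa\,\partial/\partial y$, where $y$ is a coordinate of $(\eta_1,\dots,\eta_L)$ and $\kappa$ is a smooth compactly supported function of $(\omega_j)_{j\in\mathcal W}$. Let $\Psi\in L^{4/3}$ be a function of $(\omega_j)_{j\in\mathcal W}$ such that $\E(\Psi\,\sF^*1)=0$ for all these fields. Since $\kappa\prod p_j$ ranges over all test functions, $\Psi\pi$ has zero distributional derivative in each such $y$. So $\Psi$ is $\mathcal B$-measurable, and it annihilates the second term of \eqref{three}. By the Hahn--Banach theorem, this term is in the $L^4$-closure of the span of the variables $\sF^*1$. The claim follows from Lemma \ref{L1}(a).

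3) It remains to show that the third term has $L^4$ norm at most $K/L$. Its norm in $\cH$ is then at most $K/\sqrt L$, and \eqref{split} follows by letting $L\to\infty$.

Let $\eta'$ be a copy of $\eta$ on $\mathcal W$, conditionally independent of $\eta$ given $\mathcal A$. A prime will indicate a quantity computed from $\omega'=(\chi,\eta')$. Then
\[
\E(F_i\mid\mathcal B)-\E(F_i\mid\mathcal A)=\E(F_i-F_i'\mid\mathcal B).
\]
The density of $(\chi,\eta,\eta')$ is $\pi\pi'\prod_jp_jp_j'$, divided by a function of $\chi$.

Call the multiples $s$ of $2d$ in $[0,L]$ \emph{cuts}. The only factor of the density which links times on both sides of the cut $s$ is $\Xi_s=\prod_{j=s+1}^{s+d}p_jp_j'$. Say that $s$ is \emph{good} if $|\omega_j|\le M_0$ and $|\omega'_j|\le M_0$ for $s-d<j\le s+d$. We choose $M_0$ so large that each copy violates this condition with probability at most $1/8$. At a good cut we have $c_0\le\Xi_s\le c_1$, with positive constants. Given $(\omega,\omega')$, mark each good cut $s$ independently with probability $c_0/\Xi_s$. In the joint density of the configuration and the marks, $\Xi_s$ is then replaced by $c_01_{\{s\text{ good}\}}$ at a marked cut, and by $\Xi_s-c_01_{\{s\text{ good}\}}$ at an unmarked one.

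Let $\Omega_i$ be the event that there are marked cuts $s\le i-l$ and $s'\ge i$, and take the nearest ones. On $\Omega_i$, exchange $\eta_j$ and $\eta_j'$ for $s<j\le s'$. This preserves the joint density, the marks and the variables generating $\mathcal B$, and it changes the sign of $F_i-F'_i$. Hence $\E((F_i-F_i')1_{\Omega_i}\mid\mathcal B)=0$.

Among $h$ consecutive cuts, at least $h/2$ are good except with probability $K_vh^{-v}$. This follows from Lemma \ref{L1}(c) and Markov's inequality, applied to each copy separately. So none of them is marked with probability at most $K_vh^{-v}+(1-c_0/c_1)^{h/2}$. It follows that
\[
\|\E(F_i-F_i'\mid\mathcal B)\|_4\le K\,\PP(\Omega_i^c)^{1/4}\le K\big(1+\min(i-l,L-i)\big)^{-2}.
\]
Averaging over $i$ completes the proof.
\end{proof}

We call $D\in\cS$ a \emph{martingale difference} if it is $\cF_0$-measurable and $\E(D\mid\cF_{-1})=0$. We need a smooth version of the decomposition of Gordin (1969).

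\begin{lem}\label{L4}
For $F\in\cS$ there is $G\in\cS$ such that $F-\E F+G_0-G_1$ is a martingale difference.
\end{lem}

\begin{proof}
A shift changes $F$ by a term of the form $G_0-G_1$, so we may assume that $F$ is $\cF_0$-measurable, and also that it is centered. By \eqref{mix}, $U=\sum_{j\ge1}\E(F_j\mid\cF_0)$ has moments of all orders. The variable $F+U_0-U_{-1}$ has zero conditional mean given $\cF_{-1}$, so we only need to check that $U\in\cS$.

By the Markov property, for large $j_0$ the sum over $j\ge j_0$ equals $\int U'\prod_{j=1}^dp_j\,d\omega_1\cdots d\omega_d$. Here $U'=\sum_{j\ge j_0}\E(F_j\mid\cF_d)$ is a function of $(\omega_1,\dots,\omega_d)$ with moments of all orders. Each of the finitely many other terms is a similar integral of an element of $\cS$. By Fubini's theorem, every weak derivative of these integrals is the conditional expectation of a variable with moments of all orders. The finite-dimensional densities of $\omega$ are positive and lower semicontinuous, hence locally bounded below. Sobolev's embedding therefore gives a version of $U$ in $\cS$.
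\end{proof}

\subsection{Contiguity.}

Let $D\in\cS$ be a martingale difference with $\|Z+D\|<1$. Let $(\xi_i)$ be i.i.d.\ standard normal variables independent of $\omega$, which we append to the chain. For $t\in[0,1]$ put
\begin{equation}\label{path}
Z^t=Z+tD+\tau_t\xi,\qquad\tau_t=\big(1-\|Z+tD\|^2\big)^{1/2}.
\end{equation}
This is a martingale difference of variance one. Replacing $Z$ by $Z^t$ gives a model which satisfies (NO) with constants independent of $t$. It also satisfies (R), with hidden variables $(Z,H)$ when $t>0$. Let $P^n_t$ be the law of its observations.

\begin{prop}\label{key}
(a) For large $n$, the total variation distance between $P_t^n$ and $P_0^n$ is at most $Kn^{1/4}t$.

(b) If $D\in\cD$, then $(P^n_0)$ and $(P^n_1)$ are mutually contiguous.
\end{prop}

As in Gobet (2001), we represent the derivative of the law by integration by parts. For $D\in\cD$ two cancellations occur, \eqref{c1} and \eqref{c2} below. They reduce the order of this derivative from $n^{1/4}$ to $1$.

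\begin{proof}
1) Put $\sigma_i=\sigma(\min(i/n,1))$ for $i\ge1$, and $\sigma_i=0$ for $i\le0$. This sequence has bounded total variation, and $Y_i=\delta\sum_{j\le i}\sigma_jZ^t_j+\chi_i$. For $\varphi\in C_b^\infty(\R^n)$, let $\partial_i$ be the $i$th partial derivative, equal to zero when $i\notin[1,n]$, and set
\[
C_i=\delta\sum_{j\ge i}\partial_j .
\]
All functions are evaluated at $(Y_1,\dots,Y_n)$, and sums over $i$ run from $1$ to $n$. The function $y(t)=\E\varphi$ is continuous on $[0,1]$, and for $t>0$
\begin{equation}\label{der}
y'(t)=\sum_i\sigma_i\,\E\big((D_i+\dot\tau_t\xi_i)\,C_i\varphi\big).
\end{equation}
Since $\tau_t^2$ is a concave polynomial vanishing at $0$, we have $\tau_t^2\ge t\tau_1^2$. So $t/\tau_t$ and $\tau_t\dot\tau_t$ are bounded, and all estimates below are uniform in $t\in(0,1]$.

2) We now integrate $\partial_i$ and $C_i$ by parts. Define the fields
\[
\sA_j=\frac\partial{\partial Z_j}-\frac t{\tau_t}\sum_s\frac{\partial D_s}{\partial Z_j}\frac\partial{\partial\xi_s},\qquad
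\sB_j=\frac\partial{\partial\chi_j}-\frac t{\tau_t}\sum_s\frac{\partial D_s}{\partial\chi_j}\frac\partial{\partial\xi_s}.
\]
Among the variables $Z^t_s$ and $\chi_s$, the field $\sA_j$ moves only $Z^t_j$ and the field $\sB_j$ moves only $\chi_j$, both at unit speed. On functions of $Y$ they therefore act as $\sigma_jC_j$ and $\partial_j$. With $k=[1/\delta]$, the field
\[
\sT_i=\frac1k\sum_{j=1}^k\frac{\sA_{i+j}}{\sigma_{i+j}}+\delta\sum_{j=0}^{k-1}\Big(1-\frac jk\Big)\sB_{i+j}
\]
acts on functions of $Y$ as $C_i$. It realizes a step in the observed price by a gradual move of the efficient price and a temporary shift of the noise.

The coefficients of $\sA$ and $\sB$ in $\sT_i$ are non-random and bounded by $K\delta$. So $S_i=\sT_i^*1$ is a linear form, with such coefficients, in $2k$ shifts of two centered local variables. By Lemma \ref{L1}(c), $S_i=O(\delta^{1/2})$. Likewise, $\sT_iS_i$ is a sum of at most $Kk$ shifts of finitely many local variables, with coefficients bounded by $K\delta^2$. Hence
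\begin{equation}\label{Q}
Q_i:=\sT_i^*\sT_i^*1=S_i^2-\sT_iS_i=S_i^2-\gamma_i+O(\delta^{3/2}),
\end{equation}
where $\gamma_i$ is non-random and $|\gamma_i|\le K\delta$. For a fixed $G\in\cS$ we have $\sT_iG_i=O(\delta)$ and $\sT_i^2G_i=O(\delta^2)$. Therefore
\begin{equation}\label{TG}
\begin{aligned}
\sT_i^*G_i&=G_iS_i+O(\delta),\\
\sT_i^*\sT_i^*G_i&=G_iQ_i-2S_i\sT_iG_i+\sT_i^2G_i=G_iQ_i+O(\delta^{3/2}).
\end{aligned}
\end{equation}

3) We prove (a). Gaussian integration by parts gives $\E(\xi_iC_i\varphi)=\tau_t\sigma_i\E(C_i^2\varphi)$. So $y'(t)=\E(\varphi W)$, where
\[
W=\sum_i\big(\sigma_i\sT_i^*D_i+\tau_t\dot\tau_t\sigma_i^2Q_i\big).
\]
The summands are centered and equal to $\sigma_iD_iS_i+O(\delta)$. By Lemma \ref{L1}(c), their sum over a block of $k$ indices is $O(\delta k)=O(1)$. There are about $n^{1/2}$ blocks, so Lemma \ref{L2} gives $\|W\|_2\le Kn^{1/4}$. This proves (a).

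4) Call a linear functional of $\varphi$ \emph{tame} if it equals $\E(\varphi W)$, where $\limsup_n\sup_t\|W\|_r\le Kr$ for all even $r$, with $K$ independent of $r$. Finite sums of tame functionals are tame.

Let $G$ be a linear combination of fixed elements of $\cS$, with bounded coefficients which may depend on $t$. Let $j$ be a fixed integer, and let $c_i$ and $\lambda_i$ be non-random, with $|c_i|\le K$ and $\sum|\lambda_i|\le K$. We claim that the following functionals are tame:
\begin{enumerate}
\item[(i)] $\delta\sum c_i\E(G_i\,\partial_i\varphi)$ and $\delta\sum c_i\E(\partial_i^2\varphi)$;
\item[(ii)] $\delta\sum c_i\E(G_i\,\partial_{i+j}C_i\varphi)$;
\item[(iii)] $\sum c_i\E(G_i\,C_i^2\varphi)$, provided that $\E G=0$;
\item[(iv)] $\sum\lambda_i\E(G_i\,C_i\varphi)$ and $\sum\lambda_i\E(G_i\,C_i^2\varphi)$;
\item[(v)] $\delta^{-1}\sum\lambda_i\E(C_i^2\varphi)$.
\end{enumerate}
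In each case \eqref{ibp} gives a weight $W$ which is a sum over $i$ of centered terms. For (i)--(iii) it suffices, by Lemma \ref{L2}, to check that the sum over a block of $k$ indices is $O(\delta^{1/2})$.

In (i) the terms are $\delta c_i\sB_i^*G_i$ and $\delta c_i\sB_i^*\sB_i^*1$, so a block sum is $O(\delta\sqrt k)$. In (ii) the terms are $\delta c_i\sT_i^*\sB_{i+j}^*G_i=O(\delta^{3/2})$. In (iii), by \eqref{Q} and \eqref{TG}, they are
\[
c_iG_iS_i^2-c_i\gamma_iG_i+O(\delta^{3/2}).
\]
The block sum of the first part is a trilinear form in centered local variables, with coefficients bounded by $K\delta^2$. By Lemma \ref{L1}(c) it is $O(\delta^2k^{3/2})$, and the block sum of the second part is $O(\delta\sqrt k)$. All these bounds are $O(\delta^{1/2})$.

In (iv), \eqref{TG} and Minkowski's inequality give $W=O(\delta^{1/2})$. In (v) we have $W=\sum\lambda_iQ_i/\delta$. Lemma \ref{L2} with blocks of length $[\sqrt k]$ gives $\|S_i/\sqrt\delta\|_{2r}\le K\sqrt r+o(1)$, uniformly in $i$. So $\|Q_i/\delta\|_r\le Kr+o(1)$ by \eqref{Q}, and the claim is proved.

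5) Now let $D$ be as in \eqref{D}. We show that \eqref{der} is tame. Since $C_i-C_{i+1}=\delta\partial_i$, summation by parts gives
\[
\sum_i\sigma_i(G_i-G_{i+1})C_i=\sum_i(\sigma_i-\sigma_{i-1})G_iC_i-\delta\sum_i\sigma_iG_{i+1}\partial_i .
\]
So the part $G_0-G_1$ of $D$ contributes terms of types (iv) and (i).

The rest of $D_i+\dot\tau_t\xi_i$ is $(\sF_i^t)^*1$, where $\sF^t_i=\sF_i+\dot\tau_t\,\partial/\partial\xi_i$ and $\sF_i$ is the shift of $\sF$. Put
\[
\rho^j_i=\sF^t_iZ^t_{i+j}=\sF_i(Z_{i+j}+tD_{i+j})+\tau_t\dot\tau_t1_{\{j=0\}}.
\]
These variables vanish except for finitely many $j$, and they have the form allowed in Step 4. By \eqref{ibp} and the chain rule, the remaining part of \eqref{der} equals
\begin{equation}\label{rest}
\sum_j\sum_i\sigma_i\sigma_{i+j}\E\big(\rho_i^j\,C_{i+j}C_i\varphi\big)+a\sum_i\sigma_i\E(\partial_iC_i\varphi).
\end{equation}

In the first sum we write
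\[
\sigma_{i+j}C_{i+j}=\sigma_iC_i+(\sigma_{i+j}-\sigma_i)C_i+\sigma_{i+j}(C_{i+j}-C_i).
\]
The last two terms give functionals of types (iv) and (ii). The first one gives $\sum_i\sigma_i^2\E(\rho_iC_i^2\varphi)$, where $\rho=\sum_j\rho^j$. This is of type (iii), because by \eqref{ibp}
\begin{equation}\label{c1}
\E\rho=\ip{D+\dot\tau_t\xi}{Z^t}=\frac12\,\frac d{dt}\|Z^t\|^2=0 .
\end{equation}

For the second sum in \eqref{rest}, square the relation $C_{i+1}=C_i-\delta\partial_i$ and sum by parts. This gives the exact identity
\begin{equation}\label{c2}
\sum_i\sigma_i\,\partial_iC_i=\frac1{2\delta}\sum_i(\sigma_i-\sigma_{i-1})C_i^2+\frac\delta2\sum_i\sigma_i\partial_i^2 .
\end{equation}
The two terms on the right are of types (v) and (i). Thus \eqref{der} is tame.

6) Let $0<\varphi\le1$. By Step 5 and H\"older's inequality, there is $K_0$ such that $|y'(t)|\le K_0r\,y(t)^{1-1/r}$ for every even $r$ and all $n\ge n(r)$. Hence $y^{1/r}$ is Lipschitz with constant $K_0$. Neither $K_0$ nor $n(r)$ depends on $\varphi$. Approximating an indicator function in $L^1(P^n_s+P^n_t)$, we obtain for all Borel sets $A$
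\[
\big|P^n_t(A)^{1/r}-P^n_s(A)^{1/r}\big|\le K_0|t-s|,\qquad n\ge n(r).
\]
If $P_s^n(A_n)\to0$ and $|t-s|<1/K_0$, then $\limsup_nP^n_t(A_n)\le(K_0|t-s|)^r$ for every even $r$. So $P^n_t(A_n)\to0$. Finitely many such steps lead from $0$ to $1$, and from $1$ to $0$.
\end{proof}

\subsection{Proof of the Results under (R) and (M).}

\begin{proof}[Proof of Theorem \ref{T1}(b) and Corollary \ref{C}]
By Lemma \ref{L3}, $\Theta$ has a non-empty interior, and the convex set $\{Z+D:D\in\cD,\ \|Z+D\|<1\}$ is dense in
\[
\{\Pi Z+y:\ y\in\cV^\perp,\ \|y\|^2\le1-R^2\}.
\]
By Proposition \ref{P}(a), the functional $\ip\chi\cdot$ maps the latter set onto $\Theta$. The image of the former set is then convex and dense in $\Theta$, so it contains the interior.

Choose $D\in\cD$ with $\|Z+D\|<1$ and $\ip\chi{Z+D}=\theta'$. By Lemma \ref{L4} we may assume that $D$ is a martingale difference. The model $t=1$ of \eqref{path} has covariance $\theta'$ and satisfies $\Pi Z^1=\Pi Z$. Contiguity follows from Proposition \ref{key}(b). For the corollary, $P^n_1(\theta'\notin\Gamma_n)\to0$ implies $P^n_0(\theta'\notin\Gamma_n)\to0$. A consistent estimator would converge to both $\theta$ and $\theta'$ under $P_0^n$.
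\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}(b)]
Let $g^\circ$ be the martingale difference associated with $g$ by Lemma \ref{L4}. Take $D=ag^\circ-Z$, where $|a|\,\|g\|<1$ and $a\|g\|^2\ne\ip gZ$. Then $\ip g{Z^t}$ is affine in $t$ with a nonzero slope. By Proposition \ref{key}(a), the total variation distance between $P_0^n$ and $P^n_t$ is at most $1/2$ for $t=n^{-1/4}/(2K)$. Le Cam's two-point bound gives the result.
\end{proof}

\begin{proof}[Proof of Proposition \ref{P}(c) and Theorem \ref{T2}]
1) Under (M), the concave part of $\log q(\mathbf x,\cdot)$ has its maximum at a point of polynomial growth in $\mathbf x$. Hence the moments of $q(\mathbf x,\cdot)$ and all derivatives of $m$ have polynomial growth.

Let $F(\mathbf x,z)$ be smooth, with derivatives of polynomial growth, and such that $\int Fq\,dz=0$. Put
\[
\kappa(\mathbf x,z)=\int_0^\infty F(\mathbf x,z+s)\frac{q(\mathbf x,z+s)}{q(\mathbf x,z)}\,ds
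=-\int_0^\infty F(\mathbf x,z-s)\frac{q(\mathbf x,z-s)}{q(\mathbf x,z)}\,ds .
\]
Both integrals may be differentiated under the integral sign. At each point $(\mathbf x,z)$, one of the two ratios is at most $Ke^{-cs^2/2}$ for all $s\ge0$. So all derivatives of $\kappa$ have polynomial growth. Moreover $(\kappa\,\partial/\partial Z_0)^*1=-\partial_z(\kappa q)/q=F$, and hence $F\in\cD\cap\cN$.

This applies to $F=z-m$ and to $F'=\sum_j\partial\log q/\partial x_j$. The variable $B$ in the proof of Lemma \ref{L3} differs from $\ell-F'$ by a term $G_0-G_1$. So $\ell\in\cD$ and $\ip\ell\chi=1$, and \eqref{Hchi} gives $\cH_\chi=\cV\oplus\R\ell$. Thus $\chi-\Pi\chi=\ell/\|\ell\|^2$ and $\Pi Z=\Pi m$. Since $m$ and $\ell$ are martingale differences, their inner products in $\cH$ and in $L^2$ agree. This proves Proposition \ref{P}(c).

2) Let $m^\perp=m-\ell\,\E(m\ell)/I$. By Step 1, $D=m^\perp-Z$ is a martingale difference in $\cD$, and $\|Z+D\|=R<1$. By Proposition \ref{key}(b), the model is mutually contiguous with the one whose efficient returns are $m^\perp+\sqrt{1-R^2}\,\xi$. The latter depends only on $\sigma$, $f$ and $m^\perp$. This proves Theorem \ref{T2}(a).

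3) Suppose that the laws of the noise differ. Then some $C_b^\infty$ function $G$ of the noise has different means in the two models. For large $l$, so does the variable $G^l$ in the proof of \eqref{codim}. Thus some $g\in\cG$ has different means, and the sample mean of $\widehat g_i$ separates the models. If the laws agree and $m-m'\notin\R\ell$, the two projections $\Pi Z$ differ. Then $\ip gZ$ differs for some $g\in\cG$, and $\widehat C_n(g)$ separates the models by Theorem \ref{T3}(a), which is proved below.
\end{proof}

\subsection{Proof of the Results of Section 4 under (NO) and (H).}

We first assume that $J=0$ and omit the truncation; both points are dealt with at the end. All $O$-bounds are uniform over $\mathcal P$. Since $\sum w_j=0$, we may assume that $g$ is centered.

\begin{lem}\label{L5}
For each of the three block lengths,
\[
G_b=[g]_b+O(\delta+k\delta^2),\qquad L_b=[\chi]_b+O(k\delta),\qquad
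P_b=[\sigma Z]_b+[\nabla\chi]_b/\delta+O(\delta+k\delta^2),
\]
and $[\nabla\chi]_b=O(1/k)$. For $k=[n^{1/2}]$, with $s_b=k^{-1}\sum_jw_j^2\,\E(\sigma_{bk+j}\mid\cF_{bk})$, we have
\begin{equation}\label{bias}
\E(G_bP_b\mid\cF_{bk})=s_b\ip gZ+O(n^{-2/5}).
\end{equation}
\end{lem}

\begin{proof}
1) For $i$ in block $b$, Taylor's formula gives $\widehat g_i-g_i=\delta\sigma_{bk}F_i+O(\delta^2\sqrt k)$, where $F=\sum_jZ_j\,\partial g/\partial(\nabla\chi_j)$ is a local variable. Since $\sum w_j=0$, we have $[F]_b=O(1)$, which gives the first claim. The second follows from $X_i-X_{bk}=O(\delta\sqrt k)$. For the third, $[\mu]_b=[\mu-\mu_{bk}]_b=O(k\delta)$, and $[e]_b=O(\delta^2)$ by Burkholder's inequality. Finally,
\[
[\nabla\chi]_b/\delta=k^{-1/2}\sum_{j=0}^{k-1}w_j'\chi_{bk+j},\qquad w'_j=(w_j-w_{j+1})/\delta,\qquad|w_j'|\le K/(k\delta).
\]

2) Let $k=[n^{1/2}]$. We shift time so that the block starts at $0$, and set $w_j=0$ outside $[0,k]$. Up to $O(\delta)$, the product $G_bP_b$ equals
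\[
\frac1k\sum_{i,j}w_iw_j'\,g_i\chi_j+\frac1k\sum_{i,j}w_iw_j\,g_i\sigma_jZ_j .
\]
We have $\sum_jw_jw'_j=\sum_j(w_j-w_{j+1})^2/(2\delta)\le K$, and therefore $|\sum_jw_{j+s}w_j'|\le K(1+|s|)$. So the first sum has mean $O(1/k)$. By \eqref{mix}, $\E(g_i\chi_j\mid\cF_0)-\E(g_i\chi_j)=O((1+\max(i,j))^{-3})$, since either $\min(i,j)$ or $|i-j|$ is at least half of $\max(i,j)$. Hence the conditional mean of the first sum is also $O(1/k)$.

For the second sum, let $h=[n^{1/20}]$. The terms with $i<j$ have conditional mean zero. Those with $i>j+h$ contribute $O(1/n)$ by \eqref{mix}, and the remaining ones with $j\le h$ contribute $O(h^2/k)$. In the other terms we replace $w_i$ by $w_j$ and $\sigma_j$ by $\sigma_{j-h}$, at a total cost $O(h^2/k+h^{3/2}\delta)$. By \eqref{mix},
\[
\sum_{i=j}^{j+h}\E(g_iZ_j\mid\cF_{j-h})=\ip gZ+O(1/n).
\]
Changing $\sigma_{j-h}$ back to $\sigma_j$ gives \eqref{bias}.
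\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}(a)]
The variables $G_bP_b-\E(G_bP_b\mid\cF_{bk})$ are martingale differences and are $O(1)$. Their average is thus $O(N^{-1/2})=O(n^{-1/4})$. Since $N^{-1}\sum s_b=\bar\sigma_n+O(n^{-1/4})$, the result follows from \eqref{bias}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T5}]
Let $\nu_n(x)=\E\big([g]_1^2\,(x[Z]_1+[\nabla\chi]_1/\delta)^2\big)$. By Lemma \ref{L1}(b), the fourth cumulants of these block sums tend to zero. So the coefficients of the polynomial $\nu_n$ converge to those of
\[
\|g\|^2\big(x^2+4\pi^2\|\chi\|^2\big)+2x^2\ip gZ^2 ,
\]
which is bounded away from zero for $x\in[1/K,K]$.

Let $v_b^2=\E((G_bP_b)^2\mid\cF_{bk})$. In the block sums, freeze $\sigma$ at $\sigma_{bk}$ and delete the first $h=[n^{1/20}]$ terms. This costs $O(n^{-1/5})$, and \eqref{mix} then gives $v_b^2=\nu_n(\sigma_{bk})+O(n^{-1/5})$. By Burkholder's inequality and (H),
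\[
\widehat v_b^2-v_b^2=O\big(M^{-1/2}+\delta\sqrt{Mk}+n^{-1/5}\big)=O(n^{-1/8}).
\]
These bounds hold in every $L^r$. So $\max_b|\widehat v_b^2-v_b^2|\to0$ in probability, and with probability tending to one all $\widehat v_b$ lie in a fixed interval $[c_0,c_1]$ with $c_0>0$.

The variable $\widehat v_b$ is $\cF_{bk}$-measurable. Consider the martingale differences
\[
\frac{G_bP_b-\E(G_bP_b\mid\cF_{bk})}{\sqrt{N-M}\,\max(\widehat v_b,c_0)} .
\]
They are $O(N^{-1/2})$, so their sum is bounded in $L^2$ and Lyapunov's condition holds. If $\ip gZ=0$, the sum of their conditional variances tends to $1$ in probability, and the martingale central limit theorem applies (Hall and Heyde, 1980, Corollary 3.1). By \eqref{bias}, $T_n$ equals their sum plus $\ip gZ(N-M)^{-1/2}\sum s_b/\widehat v_b+o_P(1)$. Both claims follow.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T4}]
1) For $k=[n^{1/4}]$, the vectors $([g^1]_b,\dots,[g^u]_b,[\chi]_b)$ are stationary in $b$, centered and $O(1)$. Their covariance matrix is within $K/k$ of the Gram matrix of $(g^1,\dots,g^u,\chi)$ in $\cH$. By \eqref{mix} and Lemma \ref{L5}, the empirical second moments of $(\mathbf G_b,L_b)$ converge in $L^2$ to this Gram matrix.

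For $k=[n^{3/4}]$ we have $P_b=\sigma_{(b-1)k+1}[Z]_b+O(n^{-1/8})$. The variable $[Z]_b$ has variance $1$ and its higher cumulants tend to zero, so $\E|[Z]_b|\to\sqrt{2/\pi}$. By \eqref{mix}, the average of the variables $\sigma_{(b-1)k+1}(|[Z]_b|-\E|[Z]_b|)$ tends to zero in $L^2$. Hence $\widehat\sigma_n-\bar\sigma_n\to0$, and $\widehat c\to(\ip{g^a}Z)_{a\le u}$ by Theorem \ref{T3}(a). All these convergences hold in probability, uniformly over $\mathcal P$.

2) Define $\Gamma:\R^u\to\cH$ by $\Gamma\beta=\sum\beta_ag^a$, and let $\Pi_u=\Gamma(\Gamma^*\Gamma+\mathrm{Id}/u)^{-1}\Gamma^*$. By Step 1, for fixed $u$ the interval $\widehat\Theta_{n,u}$ converges, uniformly over $\mathcal P$, to the interval $\Theta_u$ with center $\ip\chi{\Pi_uZ}$ and half-length
\[
\big(\ip Z{Z-\Pi_uZ}\,\ip\chi{\chi-\Pi_u\chi}\big)^{1/2}.
\]
For every $F\in\cH$ we have
\[
\ip F{F-\Pi_uF}=\min_\beta\big(\|F-\Gamma\beta\|^2+|\beta|^2/u\big).
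\]
This quadratic form is nonnegative, so $\theta\in\Theta_u$ by the Cauchy--Schwarz inequality. Trigonometric polynomials with rational frequencies are dense in $L^4$ of any law on $\R^l$. So the span of the $g^a$ is dense in $\cV$, and the form decreases to $\|F-\Pi F\|^2$ as $u\to\infty$. By polarization, $\Theta_u\to\Theta$. A diagonal choice of $u_n$ completes the proof.
\end{proof}

Finally we restore the truncation and the jumps. When $J=0$, all block statistics that we use are $O(1)$. So with probability tending to one, none of them is truncated. These statistics depend on the data only through the returns, and each jump affects at most two blocks. Because of the truncation, the jumps change each average over blocks by $O_P(n^{1/16}/N)$, uniformly over $\mathcal P$. This is $o_P(n^{-1/4})$ for $\widehat C_n(g)$, and $o_P(1)$ for the other averages. The jumps also change $O_P(M)$ of the variables $\widehat v_b^2$, each by $O_P(n^{-1/8})$, and hence they change $T_n$ by $O_P(n^{-1/16})$. The three theorems therefore hold as stated. \qed

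\section*{References}
{\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt\parsep1pt}
\item Andersen, T. G., Archakov, I., Cebiroglu, G. and Hautsch, N. (2022). Local mispricing and microstructural noise: a parametric perspective. \emph{J. Econometrics} 230.
\item Black, F. (1986). Noise. \emph{J. Finance} 41.
\item Chang, J., Delaigle, A., Hall, P. and Tang, C. Y. (2018). A frequency domain analysis of the error distribution from noisy high-frequency data. \emph{Biometrika} 105.
\item Clinet, S. and Potiron, Y. (2019). Testing if the market microstructure noise is fully explained by the informational content of some variables from the limit order book. \emph{J. Econometrics} 209.
\item Davydov, Yu. A. (1968). Convergence of distributions generated by stationary stochastic processes. \emph{Theory Probab. Appl.} 13.
\item Diebold, F. X. and Strasser, G. (2013). On the correlation structure of microstructure noise: a financial economic approach. \emph{Rev. Econom. Stud.} 80.
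\item Ejrn{\ae}s, M. and Browning, M. (2014). The persistent--transitory representation for earnings processes. \emph{Quantitative Economics} 5.
\item Glosten, L. R. and Harris, L. E. (1988). Estimating the components of the bid/ask spread. \emph{J. Financial Economics} 21.
\item Gobet, E. (2001). Local asymptotic mixed normality property for elliptic diffusion: a Malliavin calculus approach. \emph{Bernoulli} 7.
\item Gordin, M. I. (1969). The central limit theorem for stationary processes. \emph{Soviet Math. Dokl.} 10.
\item Gouri\'eroux, C., Monfort, A. and Renne, J.-P. (2020). Identification and estimation in non-fundamental structural VARMA models. \emph{Rev. Econom. Stud.} 87.
\item Hall, P. and Heyde, C. C. (1980). \emph{Martingale Limit Theory and Its Application}. Academic Press.
\item Hansen, P. R. and Lunde, A. (2006). Realized variance and market microstructure noise. \emph{J. Bus. Econom. Statist.} 24.
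\item Hasbrouck, J. (1993). Assessing the quality of a security market: a new approach to transaction-cost measurement. \emph{Rev. Financial Studies} 6.
\item Huber, P. J. (1981). \emph{Robust Statistics}. Wiley.
\item Jacod, J., Li, Y., Mykland, P. A., Podolskij, M. and Vetter, M. (2009). Microstructure noise in the continuous case: the pre-averaging approach. \emph{Stochastic Process. Appl.} 119.
\item Jacod, J., Li, Y. and Zheng, X. (2013). Statistical properties of microstructure noise. arXiv:1302.1047. Revised version in \emph{Econometrica} 85 (2017).
\item Kalnina, I. and Linton, O. (2008). Estimating quadratic variation consistently in the presence of endogenous and diurnal measurement error. \emph{J. Econometrics} 147.
\item Li, Z. M. and Linton, O. (2022). A ReMeDI for microstructure noise. \emph{Econometrica} 90.
\item McLeish, D. L. (1975). A maximal inequality and dependent strong laws. \emph{Ann. Probab.} 3.
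\item Morley, J. C., Nelson, C. R. and Zivot, E. (2003). Why are the Beveridge--Nelson and unobserved-components decompositions of GDP so different? \emph{Rev. Econom. Statist.} 85.
\item Nummelin, E. (1978). A splitting technique for Harris recurrent Markov chains. \emph{Z. Wahrsch. Verw. Gebiete} 43.
\item Port, S. C. and Stone, C. J. (1974). Fisher information and the Pitman estimator of a location parameter. \emph{Ann. Statist.} 2.
\item Quah, D. (1992). The relative importance of permanent and transitory components: identification and some theoretical bounds. \emph{Econometrica} 60.
\item Rei{\ss}, M. (2011). Asymptotic equivalence for inference on the volatility from noisy observations. \emph{Ann. Statist.} 39.
\item van den Berg, J. (1993). A uniqueness condition for Gibbs measures, with application to the 2-dimensional Ising antiferromagnet. \emph{Comm. Math. Phys.} 152.
\item Varadhan, S. R. S. (1993). Nonlinear diffusion limit for a system with nearest neighbor interactions II. In \emph{Asymptotic Problems in Probability Theory}, Pitman Res. Notes Math. 283.
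\item Zema, S. M. (2023). A non-Normal framework for price discovery: the independent component based information shares measure. LEM Working Paper 2023/03.
\end{list}}

\end{document}
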